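# On the Limits of Sequential Formulae for the Ioffe Geometric Subdifferential

Claude

*Autonomous unpublished manuscript*

We construct a nonseparable Asplund space with a Lipschitz $C^\infty$ bump, and a Lipschitz function on it whose Gâteaux derivative at the origin is not a limiting subgradient. On this space, no subdifferential generated by countably many Dini-Hadamard subgradients can both contain the Gâteaux derivative and satisfy the maximum rule or the sum rule. We also address two questions of Pérez-Aros, Salas and Vilches. Every non-Asplund space carries a Lipschitz function whose Fréchet subdifferential is everywhere empty and whose Ioffe and Clarke subdifferentials are everywhere the dual unit ball. Among spaces with weak\* sequentially compact dual ball, their orthogonality condition on rich families characterizes the weakly Lindelöf determined ones.

*Keywords:* Ioffe geometric subdifferential, limiting subdifferential, Gâteaux derivative, maximum rule, Asplund space, rich family.

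*2020 Mathematics Subject Classification:* 49J52, 46B26, 46G05.

## 1. Introduction

Let $X$ be a real Banach space and $f\colon X\to\mathbb R$ be a Lipschitz function, with Fréchet subdifferential $\hat\partial f$. The *limiting subdifferential* of $f$ at $x$ is

$$\partial_L f(x):=\{w^*\text{-}\lim x_n^* \;:\; x_n^*\in\hat\partial f(x_n),\ x_n\to x\}.$$

This is Mordukhovich's construction, and it has an exact calculus in Asplund spaces [20]. The *Ioffe geometric subdifferential* $\partial_G f$ is defined with nets instead of sequences, and it has an exact calculus in every Banach space [15, 16].

Borwein and Fitzpatrick [1] proved that sequences suffice to describe $\partial_G f$ in weakly compactly generated (WCG) spaces. In general Asplund or smooth spaces they suffice up to a weak\* closure (see [1, 17, 20]), and a concave function on $C[0,\omega_1]$ shows that the closure may add points. That example does not decide whether anything essential is lost by omitting the closure. A smaller subdifferential gives sharper optimality conditions, and the Gâteaux derivative of a continuous concave function on an Asplund space is always a limiting subgradient.

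In [21], Pérez-Aros, Salas and Vilches estimated the sequential *core* of $\partial_G f$ for supremum functions on β-smooth WCG spaces. They ended with three problems:

1. Can the errors in their fuzzy maximum rule be made to converge to zero, perhaps along subnets, in every β-smooth space?
2. Can a function have an everywhere empty Fréchet subdifferential and an everywhere saturated Clarke subdifferential? If so, how does $\partial_G f$ behave?
3. Which spaces admit the rich family on which their separable reduction rests?

Our main result, Theorem 3.5, comes from the first problem. It shows that sequences can lose the derivative itself. With no additional set-theoretic axioms, we construct an Asplund space with a Lipschitz $C^\infty$ bump and, for each $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-Lipschitz function $f$ which is $C^\infty$ off the origin, is Gâteaux differentiable at the origin, and satisfies

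$$\operatorname{dist}\big(\nabla f(0),\partial_L f(0)\big)\ge 1-\varepsilon .$$

The gap persists for the core associated with any bornology, and after taking cluster points of sequences, convex hulls or iterated sequential closures. Restoring the derivative by using Dini-Hadamard subgradients destroys the maximum rule and the sum rule (Corollary 3.6). Derivatives that are isolated in *norm* already occur in separable spaces [9]. To our knowledge, no example of the present weak\* phenomenon was known.

For the second problem, Clarke-saturated functions were constructed in [2, 3, 7], and connected sets were realized as limiting subdifferentials at individual points of $\mathbb R^N$ in [6]. Theorem 4.2 shows that Lipschitz functions of the requested kind exist exactly on the non-Asplund spaces. Moreover, a nowhere Fréchet subdifferentiable function on such a space can have, as its constant Ioffe subdifferential, the weak\* closure of any nonempty bounded connected norm-open set.

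For the third problem, Theorem 5.1 shows that a space with weak\* sequentially compact dual ball has the required rich family exactly when it is weakly Lindelöf determined. This covers all β-smooth spaces. Without that hypothesis the equivalence fails, as $\ell^\infty$ shows.

Section 2 collects notation and quoted results. Sections 3, 4 and 5 treat the three problems in order and are independent of each other. Section 6 discusses the scope of the results.

## 2. Preliminaries

We write $\mathbb B_X$ for the closed unit ball of $X$, and $B(x,r)$ and $B[x,r]$ for open and closed balls. The density character of $X$ is $\operatorname{dens}X$, and $\operatorname{Card}(A)$ is the cardinality of $A$. The annihilators of $Z\subseteq X$ and $Y\subseteq X^*$ are $Z^\perp\subseteq X^*$ and $Y_\perp\subseteq X$. The symbol $\nabla$ denotes the Gâteaux derivative.

Let $f\colon X\to\mathbb R$ be Lipschitz. We have $x^*\in\hat\partial f(x)$ if $f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)$. For a subspace $V\subseteq X$, put

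$$\partial^-_Vf(x):=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{r\to0^+}\frac{f(x+rh)-f(x)}{r}\ \text{ for all }h\in V\Big\}.$$

The *Dini-Hadamard subdifferential* is $\partial^-f:=\partial_X^-f$. It equals $\{\nabla f(x)\}$ wherever $\nabla f(x)$ exists.

For a bornology β, the *viscosity subdifferential* $\partial_\beta f(x)$ consists of the derivatives $\nabla\phi(x)$ of locally Lipschitz β-smooth functions $\phi$ such that $f-\phi$ has a local minimum at $x$. A space is *β-smooth* if it has a Lipschitz β-smooth bump. We refer to [21] for these notions and use only two facts about them. Fréchet $C^1$ functions are β-smooth, and β-smooth functions are Gâteaux differentiable with norm-to-weak\* continuous derivative. Both $\hat\partial f$ and $\partial_\beta f$ are contained in $\partial^-f$. Every element of the *core* $\tilde\partial_Gf(x)$ of [21] is the weak\* limit of a sequence $x_n^*\in\partial_\beta f(x_n)$ with $x_n\to x$.

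For Lipschitz functions, the geometric and approximate subdifferentials agree [15, Proposition 3.3]. Thus

$$\partial_Gf(x)=\bigcap_{\dim V<\infty}\ \bigcap_{r>0}\ \mathrm{cl}^{w^*}\bigcup_{y\in B(x,r)}\partial^-_Vf(y).\tag{1}$$

In particular, $\partial_Gf$ contains $\partial^-f$ and has a norm$\times$weak\* closed graph. We denote the Clarke subdifferential by $\partial_Cf$.

**Proposition 2.1** ([15, 16]). *For Lipschitz functions, $\partial_Gf(x)$ is nonempty and weak\* compact, and $\partial_Cf(x)=\overline{\mathrm{co}}^{w^*}\partial_Gf(x)$. If $f$ is convex, $\partial_Gf$ is the subdifferential of convex analysis. Moreover, $\partial=\partial_G$ satisfies*

$$\partial\max\{f_1,f_2\}(x)\subseteq\mathrm{co}\big(\partial f_1(x)\cup\partial f_2(x)\big),\tag{2}$$

$$\partial(f_1+f_2)(x)\subseteq\partial f_1(x)+\partial f_2(x).\tag{3}$$

We also need two results from the geometry of Banach spaces. The first is due to Haydon.

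**Proposition 2.2** ([14, Theorem 1]). *For every set $\Gamma$, the space $\ell^\infty(\Gamma)\oplus c_0(\Gamma)$ has an equivalent norm which is $C^\infty$ on the open set of pairs $(u,v)$ satisfying*

$$\max\{\|u\|_\infty,\|v\|_\infty\}<\big\|\,|u|+\tfrac12|v|\,\big\|_\infty .$$

**Proposition 2.3** ([12] and [8, Theorem I.5.3]). *If $X$ is Asplund, every Lipschitz function on $X$ has Fréchet subgradients on a dense set. Otherwise, there are an equivalent norm $\rho\le\|\cdot\|$ and $\eta\in(0,1]$ such that, for every $x\in X$ and $r>0$, some $h$ with $\|h\|=r$ satisfies*

$$\rho(x+h)+\rho(x-h)-2\rho(x)\ge\eta r.\tag{4}$$

The usual definition of a rough norm gives (4) for arbitrarily small $r$. It follows for every $r$ by the monotonicity of convex difference quotients.

## 3. Gâteaux derivatives and the core of the Ioffe geometric subdifferential

We first build a compact space with a point that lies in the closure of a σ-compact set, but not in the closure of any countable set of other points. In the terminology of [19], it is a weak P-point which is not a P-point. Minimax values over the compact pieces will converge pointwise to zero, although no sequence of their gradients does.

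Coherent families like the following one are familiar from the work of Velleman [24] and Todorcevic [23]. We give a direct construction.

**Lemma 3.1.** *There are finite sets $F_n(\alpha)\subseteq[0,\alpha]$, for $n\ge1$ and $\alpha<\omega_1$, such that:*

*(i) $\alpha\in F_n(\alpha)$, and $F_n(\gamma)=F_n(\alpha)\cap[0,\gamma]$ whenever $\gamma\in F_n(\alpha)$;*

*(ii) $\operatorname{Card}F_n(\alpha)\le n$, and $n-\operatorname{Card}F_n(\alpha)\to\infty$ as $n\to\infty$;*

*(iii) if $\gamma\le\alpha$, then $\gamma\in F_n(\alpha)$ for all large $n$.*

**Proof.** Put $F_n(0)=\{0\}$ and proceed by recursion. Given $\alpha>0$, list $[0,\alpha)$ as $\xi_1,\xi_2,\dots$, with repetitions allowed, and let $\gamma_k=\max\{\xi_1,\dots,\xi_k\}$. By (ii) and (iii) for $\gamma_k$, there are $N_1<N_2<\cdots$ such that

$$\{\xi_1,\dots,\xi_k\}\subseteq F_n(\gamma_k)\quad\text{and}\quad\operatorname{Card}F_n(\gamma_k)\le n-k\qquad\text{for }n\ge N_k.$$

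Set $F_n(\alpha)=\{\alpha\}$ for $n<N_1$, and $F_n(\alpha)=F_n(\gamma_k)\cup\{\alpha\}$ for $N_k\le n<N_{k+1}$. Property (i) is inherited from $\gamma_k$, and the choice of $N_k$ gives (ii) and (iii). □

Identify subsets of $\omega_1$ with points of the compact space $\{0,1\}^{\omega_1}$. Define

$$K_0:=\{[0,\alpha):\alpha\le\omega_1\},\qquad K_n:=\{\emptyset\}\cup\{F_n(\alpha):\alpha<\omega_1\}\quad(n\ge1),\qquad K:=\bigcup_{n\ge0}K_n,$$

and let $p:=[0,\omega_1)\in K_0$. For $i=(n,\alpha)$ in $I:=\{0,1,2,\dots\}\times\omega_1$, put $w_i:=2^{-n}$ and

$$(s_i,s_i'):=\begin{cases}\big([0,\alpha),\,[0,\alpha]\big)&\text{if }n=0,\\ \big(F_n(\alpha),\,F_n(\alpha)\setminus\{\alpha\}\big)&\text{if }n\ge1.\end{cases}$$

By Lemma 3.1(i), both $s_i$ and $s_i'$ belong to $K$. They differ only at the coordinate $\alpha$.

**Lemma 3.2.** *The sets $K_n$ and $K$ are compact. If $H\subseteq K$ is nonempty and closed, and $p\notin H$, then there is $i\in I$ with $s_i\in H$ and $s_i'\notin H$.*

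**Proof.** The set $K_0$ of initial segments is closed. For $n\ge1$, we have $s\in K_n$ exactly when $\operatorname{Card}(s)\le n$ and $s\cap[0,\alpha]=F_n(\alpha)$ for all $\alpha\in s$. These are closed conditions.

Let $s\in\mathrm{cl}\,K\setminus K_0$. There are $\gamma<\alpha$ with $\alpha\in s$ and $\gamma\notin s$. The neighborhood $\{t:\alpha\in t,\ \gamma\notin t\}$ of $s$ misses $K_0$, and it misses $K_n$ whenever $\gamma\in F_n(\alpha)$. It therefore meets only finitely many $K_n$, so $s\in K$.

If $H$ meets $K_0$, the union of the chain $H\cap K_0$ belongs to $H$. This union is $[0,\alpha)$ for some $\alpha<\omega_1$, and we take $i=(0,\alpha)$. Otherwise, choose an element $F_n(\alpha)$ of $H$ of least cardinality and take $i=(n,\alpha)$. □

For the rest of this section,

$$X:=\{x\in C(K\times K):\ x(s,p)=x(p,s)=0\ \text{ for all }s\in K\},\tag{5}$$

with the supremum norm. For $\alpha<\omega_1$, define a unit vector $e_\alpha\in X$ by

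$$e_\alpha(s,t):=\begin{cases}1&\text{if }\alpha\notin s\cup t,\\0&\text{otherwise.}\end{cases}$$

These vectors are 1-separated and $K$ has weight at most $\aleph_1$, so $\operatorname{dens}X=\aleph_1$. By uniform continuity, for each $x\in X$ and $\delta>0$ there is a nonempty finite set $E\subseteq\omega_1$ such that

$$|x(s,t)-x(s',t')|\le\delta\quad\text{whenever }s\cap E=s'\cap E\text{ and }t\cap E=t'\cap E.\tag{6}$$

The next proof follows Haydon's method of Talagrand operators [14].

**Lemma 3.3.** *There is a Lipschitz $C^\infty$ function $b\colon X\to[0,1]$ which equals $1$ near the origin and vanishes outside $B(0,1/8)$. In particular, $X$ is Asplund and is β-smooth for every bornology β.*

**Proof.** For $i,j\in I$, put $(Sx)_{ij}:=x(s_i,s_j)$ and

$$(Qx)_{ij}:=w_iw_j\,\big[x(s_i,s_j)-x(s_i',s_j)\big]\,\big[x(s_i,s_j)-x(s_i,s_j')\big].$$

Take $E$ as in (6). Unless the ordinals of both $i$ and $j$ lie in $E$, we have $|(Qx)_{ij}|\le2\delta\|x\|$. Because of the weights, only finitely many of the remaining entries exceed $\delta$ in modulus. Hence $Q\colon X\to c_0(I^2)$ is a continuous quadratic polynomial, with $\|Qx\|_\infty\le4\|x\|^2$.

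Let $x\ne0$ and $H:=\{(s,t):|x(s,t)|=\|x\|\}$. Apply Lemma 3.2 to the first projection of $H$ to obtain $i$, and then to $\{t:(s_i,t)\in H\}$ to obtain $j$. The pair $(s_i,s_j)$ is in $H$, while $(s_i',s_j)$ and $(s_i,s_j')$ are not. Thus $|(Sx)_{ij}|=\|x\|$ and $(Qx)_{ij}\ne0$.

Consequently, $(Sx,Qx)$ lies in the open set of Proposition 2.2 whenever $0<\|x\|<1/4$. Let $N(x)$ be the norm of $(Sx,Qx)$ given by that proposition. Then $N$ is Lipschitz on $B(0,1/4)$, is $C^\infty$ there except at $0$, and satisfies $N(0)=0$ and $N(x)\ge c\|x\|$ for some $c>0$.

Choose a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[c/8,\infty)$. Take $b=\chi\circ N$ on $B(0,1/4)$ and $b=0$ elsewhere. A space with a Fréchet differentiable bump is Asplund [8]. □

For $n\ge1$, consider the positively homogeneous function

$$v_n(x):=\min_{s\in K_n}\max_{t\in K_n}x(s,t).$$

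Let $\mathcal M\subseteq\mathbb B_{X^*}$ be the set of finite convex combinations of evaluations at pairs $(s,t)$ of *finite* sets in $K$. Every $\mu\in\mathcal M$ satisfies

$$\langle\mu,e_\alpha\rangle=1\quad\text{for all but finitely many }\alpha.\tag{7}$$

**Lemma 3.4.** *(i) For every $x\in X$, $v_n(x)\to0$.*

*(ii) For every $n\ge1$ and $\delta>0$, there is a $C^\infty$ function $g\colon X\to\mathbb R$ with $g(0)=0$, $|g-v_n|\le\delta$ and $\nabla g(X)\subseteq\mathcal M$.*

**Proof.** (i) Given $\delta>0$, take $E$ as in (6). For large $n$, the set $\sigma:=F_n(\max E)\in K_n$ contains $E$. Comparing $\sigma$ with $p$ gives $|x(\sigma,t)|\le\delta$ and $|x(s,\sigma)|\le\delta$ for all $s,t$. The first bound yields $v_n(x)\le\delta$, and the second yields $v_n(x)\ge-\delta$.

(ii) We first smooth the maximum on $C(K_n)$, using the implicit function device of smooth renorming theory (see [8]). Fix a $C^\infty$ function $\varphi$ which vanishes on $(-\infty,0]$, has $\varphi'>0$ on $(0,\infty)$, and satisfies $\varphi(1/2)=1$.

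For $y\in C(K_n)$, put $z(t):=y(t)-\operatorname{Card}(t)$ and $m:=\sup z$. The set $D:=\{z\ge m-3/4\}$ is finite. Indeed, all points of $K_n$ sufficiently close to $t$ and different from $t$ strictly contain $t$. An accumulation point $t$ of $D$ would therefore satisfy $z(t)\ge m+1/4$.

It follows that $m$ is attained and that the equation

$$\sum_{t\in K_n}\varphi\big(y(t)-\operatorname{Card}(t)-\lambda\big)=1$$

has a unique solution $\lambda=\lambda(y)\in[m-1/2,m)$. If $\|y'-y\|<1/8$, then $\lambda(y')>m-5/8$, so only points of $D$ contribute to the equation for $y'$.

By the implicit function theorem, $\lambda$ is locally a $C^\infty$ function of finitely many values of $y$. Its partial derivatives are nonnegative and add up to one. In particular, $\lambda$ is 1-Lipschitz. Also, $|\lambda(y)-\max y|\le n+1$.

For $\theta>0$, the function $M(y):=\theta\lambda(y/\theta)$ has the same properties, with error at most $(n+1)\theta$. Set

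$$\tilde g(x):=-M\big(s\mapsto-M(x(s,\cdot))\big),$$

where both variables range over $K_n$. The argument of the outer $M$ belongs to $C(K_n)$ and depends continuously on $x$. So $\tilde g$ is locally a $C^\infty$ function of finitely many values of $x$, and the chain rule gives $\nabla\tilde g(x)\in\mathcal M$. Since $|\tilde g-v_n|\le2(n+1)\theta$, the function $g:=\tilde g-\tilde g(0)$ works for small $\theta$. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $X$ be the Asplund space (5) and let $\varepsilon\in(0,1)$. There is a $(1+\varepsilon)$-Lipschitz function $f\colon X\to\mathbb R$, of class $C^\infty$ on $X\setminus\{0\}$, such that:*

*(a) $f$ is Gâteaux differentiable at $0$, and $\nabla f(0)=0$;*

*(b) for each $x\neq0$, one has $\langle\nabla f(x),e_\alpha\rangle\ge1-\varepsilon$ for all but finitely many $\alpha$;*

*(c) $\hat\partial f(0)=\emptyset$, and $\partial_\beta f(0)=\emptyset$ for every bornology β.*

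*Consequently, $\nabla f(0)$ is at distance at least $1-\varepsilon$ from the weak\* closed convex hull of any countable set of Fréchet or viscosity subgradients of $f$. In particular, it belongs neither to $\partial_Lf(0)$ nor, for any β, to the core $\tilde\partial_Gf(0)$.*

**Proof.** Take $b$ from Lemma 3.3, with Lipschitz constant $\Lambda$. Choose $q\in(0,1)$ with $b=1$ on $B[0,2q]$, and an integer $m\ge2\Lambda/\varepsilon$. Let $g_n$ be given by Lemma 3.4(ii) with $\delta=q^{nm}/n$. Interpolate between these functions by

$$h_{(n-1)m+j}:=\Big(1-\frac jm\Big)g_n+\frac jm\,g_{n+1},\qquad n\ge1,\ 0\le j\le m.$$

Then $h_k(0)=0$, $\nabla h_k(X)\subseteq\mathcal M$ and $|h_{k+1}(x)-h_k(x)|\le2\|x\|/m$. Define

$$f(x):=h_0(x)+\sum_{k\ge0}b(q^{-k}x)\big(h_{k+1}(x)-h_k(x)\big).$$

The sum is locally finite on $X\setminus\{0\}$, so $f$ is $C^\infty$ there. Near a point with $\|x\|\ge1$, we have $f=h_0$. Near a point with $q^{k+1}\le\|x\|\le q^k$, we have

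$$f=(1-b_k)h_k+b_kh_{k+1},\qquad b_k:=b(q^{-k}\,\cdot).$$

At such a point, $\nabla f(x)$ is an element of $\mathcal M$ plus the term $(h_{k+1}(x)-h_k(x))\nabla b_k(x)$. This term has norm at most $(2q^k/m)\Lambda q^{-k}\le\varepsilon$. Hence

$$\nabla f(x)\in\mathcal M+\varepsilon\mathbb B_{X^*}\qquad\text{for all }x\ne0.$$

Together with (7), this proves (b). Since $|f(x)|\le\|x\|$, the function is continuous at $0$, and so it is $(1+\varepsilon)$-Lipschitz.

If $q^{nm}\le\|x\|\le q^{(n-1)m}$, then $f(x)$ is a convex combination of $g_n(x)$ and $g_{n+1}(x)$. Therefore

$$\min\{v_n(x),v_{n+1}(x)\}-\frac{\|x\|}n\ \le\ f(x)\ \le\ \max\{v_n(x),v_{n+1}(x)\}+\frac{\|x\|}n.\tag{8}$$

Put $x=rh$ with $h\ne0$ fixed, and let $r\to0^+$. Then $n\to\infty$, and homogeneity and Lemma 3.4(i) give $f(rh)/r\to0$. This proves (a).

For (c), we claim that for every infinite $J\subseteq\omega_1$ and every $r\in(0,q^{3m}]$,

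$$f(-re)\le-r/2\quad\text{for some unit vector }e\in\mathrm{co}\{e_\alpha:\alpha\in J\}.\tag{9}$$

Choose $n\ge4$ with $q^{nm}\le r\le q^{(n-1)m}$. Let $e$ be the average of $8(n+1)$ distinct vectors $e_\alpha$ with $\alpha\in J$. Then $\|e\|=e(\emptyset,\emptyset)=1$. On $K_n^2\cup K_{n+1}^2$ we have $\operatorname{Card}(s\cup t)\le2(n+1)$, so $e\ge3/4$ there. Now (8) gives $f(-re)\le-3r/4+r/4$, as claimed.

By (a), the only possible Fréchet or viscosity subgradient at the origin is $0$. By (9), $0\notin\hat\partial f(0)$.

Suppose that $\phi$ is β-smooth, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\phi\le f$ near $0$. For each $\alpha$ there is an integer $j\ge1$ such that $|\langle\nabla\phi(y),e_\alpha\rangle|\le1/4$ for all $y\in B(0,1/j)$. As $\omega_1$ is uncountable, a single $j$ works for all $\alpha$ in an infinite set $J$. The mean value theorem then gives $\phi(-re)\ge-r/4$ for all $r<1/j$ and all $e\in\mathrm{co}\{e_\alpha:\alpha\in J\}$. This contradicts (9) for small $r$, and (c) follows.

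Finally, every Fréchet or viscosity subgradient of $f$ equals $\nabla f(x)$ for some $x\ne0$. By (b), any countable set of them lies in one half-space $\{x^*:\langle x^*,e_\alpha\rangle\ge1-\varepsilon\}$. This half-space is convex, weak\* closed, and at distance $1-\varepsilon$ from $0$. □

One could try to repair the sequential construction by starting from Dini-Hadamard subgradients, which include the derivative. The next result rules this out. Consider any rule $\partial$ that assigns a set $\partial g(x)\subseteq X^*$ to each Lipschitz function $g$ and each point $x$. Call it *countably generated* if every element of $\partial g(x)$ lies in the weak\* closed convex hull of a countable subset of $\bigcup_{y\in X}\partial^-g(y)$.

**Corollary 3.6.** *On the space (5), no such rule $\partial$ has all three of the following properties:*

*(i) $\nabla g(x)\in\partial g(x)$ whenever the Gâteaux derivative exists;*

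*(ii) $\partial$ is countably generated;*

*(iii) $\partial$ satisfies the maximum rule (2) or the sum rule (3).*

**Proof.** Assume (i) and (ii). Take $f$ from Theorem 3.5 with $\varepsilon=1/4$, and $\ell\in X^*$ with $\|\ell\|=1/4$. Put $\ell^\pm:=\max\{\pm\ell,0\}$, $f_1:=f-\ell^+$ and $f_2:=f-\ell^-$. Then

$$f=\max\{f_1,f_2\}=f_1+\ell^+ .$$

The directional derivatives of $f_1$ and $f_2$ at $0$ are $-\ell^+$ and $-\ell^-$, which have no linear minorant. So $\partial^-f_i(0)=\emptyset$. For $x\ne0$, we have $\partial^-f_i(x)\subseteq B[\nabla f(x),1/4]$. Hence all Dini-Hadamard subgradients of $f_1$ and $f_2$ lie in

$$\Sigma:=\{x^*:\langle x^*,e_\alpha\rangle\ge1/2\ \text{ for all but countably many }\alpha\}.$$

This set contains the weak\* closed convex hull of each of its countable subsets, and its elements have norm at least $1/2$. By (ii), $\partial f_i(0)\subseteq\Sigma$ and $\partial\ell^+(0)\subseteq\frac14\mathbb B_{X^*}$. By (i), $0\in\partial f(0)$. Thus both (2) and (3) fail. □

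Any two of the three properties are compatible. The Ioffe subdifferential has (i) and (iii), the limiting subdifferential has (ii) and (iii) by [20], and $\partial^-$ has (i) and (ii). On WCG spaces, $\partial_G$ has all three [1].

**Remark 3.7.** By (2) and the representation of $\partial_G$ in [17], the derivative of $\max\{f_1,f_2\}$ at $0$ is a weak\* limit of a net of convex combinations of viscosity subgradients of $f_1$ and $f_2$, taken at points tending to $0$. This is the kind of approximation that appears in [21, (16)]. However, every *sequence* of such combinations has all its cluster points in $\Sigma$. In general β-smooth spaces, therefore, that approximation need not yield a sequence of errors tending to zero, even along a subnet.

## 4. Ioffe geometric subdifferential of nowhere Fréchet subdifferentiable functions

We return to a general Banach space $X$. Let $\mathrm{Lip}_0(X)$ be the space of Lipschitz functions vanishing at $0$, normed by the Lipschitz constant. For a function $g$, write

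$$\operatorname{lip}g(x):=\liminf_{r\to0^+}\ \frac1r\sup_{\|h\|\le r}|g(x+h)-g(x)|.$$

The next proposition places prescribed functions densely in the space while keeping control at every point. Radial interpolation inside small balls is a standard device (see, e.g., [11]).

**Proposition 4.1.** *Let $X$ be infinite-dimensional, and let $A\neq\emptyset$ satisfy $\operatorname{Card}(A)\le\operatorname{dens}X$. For each $a\in A$, let $\varepsilon_a\in(0,1]$ and let $\pi_a\colon[0,1]\to\mathrm{Lip}_0(X)$ be a Lipschitz path. Assume that all paths start at the same function $m_0$ and that all their values have norm at most $M$. Then there is a Lipschitz function $f\colon X\to\mathbb R$ such that:*

*(i) for every $x\in X$, there are $a\in A$ and $t\in[0,1]$ with $\operatorname{lip}(f-\pi_a(t))(x)\le\varepsilon_a$;*

*(ii) for every $a\in A$, the function $f-\pi_a(1)$ has Fréchet derivative zero on a dense set.*

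**Proof.** *Step 1: one ball.* Fix an open dense set $O\subseteq(0,\infty)$ of finite Lebesgue measure. Let $\psi(s)$ be the measure of $[0,s]\setminus O$, with $\psi(s)=0$ for $s\le0$. This function is 1-Lipschitz, is locally constant on $O$, and tends to infinity.

Suppose we are given a ball $B(c,r)$, a number $\varepsilon\in(0,1]$, and a Lipschitz path $\pi$ whose values have norm at most $M$. Choose $\kappa>0$ so that $\kappa$ times the Lipschitz constant of $\pi$ is at most $\varepsilon$. Define

$$\tau(y):=\min\Big\{1,\ \kappa\,\psi\Big(\log\frac r{\|y-c\|}\Big)\Big\},\qquad m_y:=\pi(\tau(y)),\qquad g(y):=m_y(y)-m_y(c),$$

with $\tau(c):=1$. The function $\tau$ vanishes outside the ball, equals $1$ near $c$, and is locally constant on a dense open subset of the ball. For $x,y\ne c$,

$$\begin{aligned}|(g-m_x)(y)-(g-m_x)(x)|&=|(m_y-m_x)(y)-(m_y-m_x)(c)|\\&\le\varepsilon\|y-c\|\,\Big|\log\frac{\|x-c\|}{\|y-c\|}\Big|\\&\le\varepsilon\|y-x\|\max\Big\{1,\frac{\|y-c\|}{\|x-c\|}\Big\}.\end{aligned}\tag{10}$$

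The final bound extends to $y=c$ by continuity. Taking $x$ to be the point farther from $c$, we see that $g$ is $(M+1)$-Lipschitz.

*Step 2: iteration.* At stage $n$ we have an $(M+1)$-Lipschitz function $f_n$ and a family of disjoint nonempty open sets, called *cells*, whose union $G_n$ is dense. Each cell has a label $(a,t)$ such that $f_n-\pi_a(t)$ is constant on it. We start with $f_0=m_0$ and the single cell $X\setminus\{0\}$, labelled $(a,0)$ for an arbitrary $a$. Put

$$d_n(y):=\min\{1,\operatorname{dist}(y,X\setminus G_n)\}.$$

Let $P$ be a cell with label $(a,t)$. Choose a maximal disjoint family of balls $B(c,r)$ with $c\in P$ and $r\le2^{-n-2}d_n(c)^2$. Their closures lie in $P$ by connectedness, and their union is dense in $P$. Attach an index $a'\in A$ and a path $\pi$ to each ball as follows.

- If $t>0$, take $a'=a$ and the returning path $\pi(s)=\pi_a((1-s)t)$.
- If $t=0$, take $\pi=\pi_{a'}$, assigning the indices so that every $a'\in A$ occurs in $P$.

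In the second case the family must have at least $\operatorname{Card}(A)$ members. This can be arranged. By Riesz's lemma, a maximal $\frac12$-separated subset of the unit sphere is linearly dense, so every nonempty open set contains $\operatorname{dens}X$ disjoint balls.

In both cases $\pi(0)=\pi_a(t)$. Apply Step 1 with $\varepsilon=\min\{\varepsilon_a,\varepsilon_{a'}\}$, and set $f_{n+1}:=f_n(c)+g$ on the ball. Outside all the balls, set $f_{n+1}:=f_n$. The two formulae agree on each sphere. Cutting a segment where it leaves the balls that contain its endpoints shows that $f_{n+1}$ is $(M+1)$-Lipschitz.

The new cells in $B(c,r)$ are the components of the set of points of $B(c,r)\setminus\{c\}$ near which $\tau$ is constant. Their labels are $(a,(1-\tau)t)$ in the first case and $(a',\tau)$ in the second.

On the ball we have $d_n\ge d_n(c)/2$, and so $|f_{n+1}-f_n|\le2Mr\le2M2^{-n}d_n^2$. Since $d_{n+1}\le d_n$, the functions $f_n$ converge uniformly to a Lipschitz function $f$ with

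$$|f-f_n|\le4Md_n^2.\tag{11}$$

In particular, $f-f_n$ has Fréchet derivative zero at every point outside $G_n$.

*Step 3: proof of (i).* At $x=0$, use $m_0$ and (11).

Next let $x\in G_n\setminus G_{n+1}$, and let $P$ be its cell at stage $n$, with label $(a,t)$. By (11), it suffices to prove (i) at $x$ for $f_{n+1}$. There are three cases.

- If $x$ is the center of a ball, then $f_{n+1}-\pi(1)$ is constant near $x$.
- If $x$ is another point of a ball, then (10) gives $\operatorname{lip}(f_{n+1}-m_x)(x)\le\varepsilon_{a'}$, and $m_x$ lies on the path $\pi_{a'}$.
- If $x$ lies in no ball, then for every ball $B(c,r)$ of $P$ we have $m_x=\pi_a(t)$, $f_{n+1}(x)=f_n(c)+g(x)$ and $\|x-c\|\ge r$. By (10), the increment of $f_{n+1}-\pi_a(t)$ between $x$ and any $y$ in that ball has modulus at most $\varepsilon_a\|y-x\|$. For the remaining $y\in P$, the increment is zero.

Finally, let $x\in\bigcap_nG_n$, with successive labels $(a_n,t_n)$. Since the centers were removed, the positive numbers $r_n:=d_n(x)$ tend to zero. The ball $B(x,r_n)$ lies in a single cell, so (11) gives

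$$\sup_{\|h\|\le r_n}\big|(f-\pi_{a_n}(t_n))(x+h)-(f-\pi_{a_n}(t_n))(x)\big|\le20Mr_n^2.$$

If $t_n=0$ infinitely often, then $\operatorname{lip}(f-m_0)(x)=0$. Otherwise, $a_n$ is eventually equal to some $a$, and $t_n$ is eventually nonincreasing, with limit $t$. Then $\pi_a(t_n)\to\pi_a(t)$ in $\mathrm{Lip}_0(X)$, so $\operatorname{lip}(f-\pi_a(t))(x)=0$.

*Step 4: proof of (ii).* Every nonempty open set $W$ contains one of the chosen balls, because their radii tend to zero and their union is dense at each stage. The cell surrounding the center of that ball has a label with $t=0$ or $t=1$. In the latter case, it contains a cell of the next stage with $t=0$.

Thus $W$ contains a cell with $t=0$, at some stage $n$. For each $a\in A$, this cell contains the center $c$ of a ball with path $\pi_a$. The function $f_{n+1}-\pi_a(1)$ is constant near $c$, and $c\notin G_{n+1}$. Now (11) proves (ii). □

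**Theorem 4.2.** *For a Banach space $X$, the following are equivalent:*

*(a) $X$ is not Asplund.*

*(b) For every nonempty bounded set $U\subseteq X^*$ that is open and connected in the norm topology, there is a Lipschitz function $f$ with $\hat\partial f(x)=\emptyset$ and $\partial_Gf(x)=\mathrm{cl}^{w^*}U$ for all $x\in X$.*

*(c) There is a 1-Lipschitz function $f$ with $\hat\partial f(x)=\emptyset$ and $\partial_Gf(x)=\partial_Cf(x)=\mathbb B_{X^*}$ for all $x\in X$.*

**Proof.** To get (c) from (b), let $U$ be the open unit ball. The Lipschitz constant is then controlled by the mean value theorem for $\partial_C$. Proposition 2.3 shows that (c) implies (a).

Assume (a), and take $\rho$ and $\eta$ from Proposition 2.3. Fix $u_0\in U$ and $\delta_0\in(0,1]$ with $B[u_0,2\delta_0]\subseteq U$. The weak\* topology on bounded sets has weight at most $\operatorname{dens}X$, so $U$ has a weak\* dense subset $D$ of at most that cardinality. Join $u_0$ to each $u\in D$ by a polygonal line in $U$.

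Let $A$ be the set of pairs $a=(u,\delta)$, with $u\in D$ and $\delta\in(0,\delta_0]$ rational, such that $B[w,2\delta]\subseteq U$ for every $w$ on the line to $u$. For each $u$, all small rational $\delta$ qualify. Let $\pi_a$ go linearly from $u_0-\delta_0\rho$ to $u_0-\delta\rho$, and then along the polygonal line to $u-\delta\rho$. Put $\varepsilon_a:=\eta\delta/4$, and take $f$ from Proposition 4.1.

Every value of $\pi_a$ has the form $w-\lambda\rho$, with $\lambda\ge\delta$ and $B[w,2\lambda]\subseteq U$. So, for each $x$, there are such $w$ and $\lambda$ and a sequence $r_j\to0^+$ with

$$\big|f(x+h)-f(x)-\langle w,h\rangle+\lambda(\rho(x+h)-\rho(x))\big|\le\eta\lambda r_j/3\qquad\text{for }\|h\|\le r_j.\tag{12}$$

Choose $h_j$ of norm $r_j$ as in (4). Adding the estimates for $h_j$ and $-h_j$ gives

$$f(x+h_j)+f(x-h_j)-2f(x)\le-\eta\lambda r_j/3.$$

A Fréchet subgradient would bound the left side from below by $-o(r_j)$. Hence $\hat\partial f(x)=\emptyset$.

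By (12), the lower Dini derivative of $f$ at $x$ in any direction $h$ is at most $\langle w,h\rangle+2\lambda\|h\|$. The Hahn-Banach theorem then gives $\partial_V^-f(x)\subseteq U+V^\perp$ for every finite-dimensional $V$. This holds at every $x$, so (1) yields

$$\partial_Gf(x)\subseteq\bigcap_V\mathrm{cl}^{w^*}(U+V^\perp)=\mathrm{cl}^{w^*}U.$$

Conversely, let $(u,\delta)\in A$. For a dense set of points $c$, the function $f-u+\delta\rho$ has Fréchet derivative zero at $c$. Then $f-u+2\delta\|\cdot-c\|$ has a local minimum at $c$, and (3) shows that $\partial_Gf(c)$ meets $B[u,2\delta]$. Letting $c\to x$ and $\delta\to0$, we obtain $u\in\partial_Gf(x)$. Hence $\mathrm{cl}^{w^*}U=\mathrm{cl}^{w^*}D\subseteq\partial_Gf(x)$. □

When the Fréchet subdifferential is empty and the Clarke subdifferential is saturated, the Ioffe subdifferential may still exclude every point as a local minimizer. The extreme points of the dual ball decide whether this can happen.

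**Corollary 4.3.** *Let $X$ be a non-Asplund space, and let $E$ be the weak\* closure of the set of extreme points of $\mathbb B_{X^*}$. There is a 1-Lipschitz function $f$ with*

$$\hat\partial f(x)=\emptyset,\qquad\partial_Cf(x)=\mathbb B_{X^*},\qquad0\notin\partial_Gf(x)\qquad\text{for all }x\in X$$

*if and only if $0\notin E$.*

**Proof.** If $\partial_Cf(x)=\mathbb B_{X^*}$, then Proposition 2.1 and Milman's theorem give $E\subseteq\partial_Gf(x)$. This proves necessity.

If $0\notin E$, choose $\theta\in(0,1)$ and a subspace $V$ with $2\le\dim V<\infty$ such that $\|x^*|_V\|>\theta$ on $E$. Put

$$U:=\{x^*:\ \|x^*\|<1,\ \|x^*|_V\|>\theta\}.$$

Restriction to $V$ is an open map with convex fibers from $U$ onto a connected annulus in $V^*$. Hence $U$ is connected. Its weak\* closure contains $E$, lies in $\mathbb B_{X^*}$ and omits $0$. Theorem 4.2 and the Krein-Milman theorem complete the proof. □

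Such functions therefore exist on $\ell^1$, $C[0,1]$ and $\ell^\infty$. The first two spaces are separable, hence Hadamard smooth, which is the setting requested in [21]. On $L^1[0,1]$ one has $E=\mathbb B_{X^*}$, so Clarke saturation forces Ioffe saturation.

## 5. Rich families and the orthogonality condition

Consider products $Z\times Y$ of separable norm-closed subspaces $Z\subseteq X$ and $Y\subseteq X^*$. A family of them is *rich* if it is cofinal under inclusion and contains the closure of the union of each increasing sequence of its members. The intersection of two rich families is rich. The problem in [21] is to determine when there is a rich family whose members satisfy

$$Z^\perp\cap\mathrm{cl}^{\mathrm{seq}}_{w^*}(Y)=\{0\},\tag{13}$$

where $\mathrm{cl}^{\mathrm{seq}}_{w^*}$ denotes the weak\* sequential closure.

A space is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset on which every functional has countable support. It is *Grothendieck* if weak\* convergent sequences in its dual converge weakly.

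The dual ball is *weak\* convex block compact* if every sequence in it has a weak\* convergent sequence of successive convex blocks. This holds when $X$ does not contain $\ell^1$ [4]. It also holds when the dual ball is weak\* sequentially compact, and hence in Asplund spaces and in β-smooth spaces (see [8, 13]).

**Theorem 5.1.** *(a) If $\mathbb B_{X^*}$ is weak\* convex block compact, then $X$ has a rich family satisfying (13) if and only if $X$ is WLD.*

*(b) Every Grothendieck space has a rich family satisfying (13).*

**Proof.** Let $\mathcal N$ consist of the products $Z\times Y$ in which each factor is 1-norming for the other. Alternately adjoining countable norming sets shows that $\mathcal N$ is cofinal. It is stable under closures of increasing countable unions, so it is rich.

(b) In the dual of a Grothendieck space, norm-closed subspaces are weak\* sequentially closed. Since $Z^\perp\cap Y=\{0\}$ for members of $\mathcal N$, this family satisfies (13).

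(a) A WLD space has a projectional generator with domain $X^*$. By [5, Proposition 10], it has a rich family with $X=Z\oplus Y_\perp$. This gives $Z^\perp\cap\mathrm{cl}^{w^*}Y=\{0\}$, and hence (13).

Conversely, intersect the given family with $\mathcal N$, and let $Z\times Y$ belong to the intersection. The canonical map $J\colon X\to Y^*$ is isometric on $Z$, so $JZ$ is closed. We claim that $JX=JZ$.

Suppose that $d:=\operatorname{dist}(Jx,JZ)>0$ for some $x$. Choose increasing finite-dimensional subspaces $Z_n$ with dense union in $Z$. Each $JZ_n$ is weak\* closed in $Y^*$, so

$$\sup\{\langle y^*,x\rangle:\ y^*\in\mathbb B_Y\cap Z_n^\perp\}=\operatorname{dist}(Jx,JZ_n)\ge d.$$

Pick $y_n^*\in\mathbb B_Y\cap Z_n^\perp$ with $\langle y_n^*,x\rangle>d/2$. Some sequence of successive convex blocks of $(y_n^*)$ converges weak\*. Its limit belongs to $Z^\perp\cap\mathrm{cl}^{\mathrm{seq}}_{w^*}(Y)$ and takes a value at least $d/2$ at $x$. This contradicts (13) and proves the claim.

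Thus $X=Z\oplus Y_\perp$. The associated projection $P$ onto $Z$ has norm at most one, and $P^*X^*=\mathrm{cl}^{w^*}Y$. By [5, Lemma 9], these projections form a projectional skeleton whose adjoint ranges cover $X^*$. By Kubiś's characterization [18, Section 5], a space with such a skeleton is WLD. □

**Remark 5.2.** The space $\ell^\infty$ is Grothendieck, and its dual ball is not weak\* sequentially compact [10]. So (13) does not imply weak\* sequential compactness, contrary to a remark in [21, Section 5], and the hypothesis in (a) cannot be dropped.

## 6. Final comments

Among β-smooth spaces, the rich family used in [21] exists exactly in the WLD class. Beyond that class, Corollary 3.6 exhibits a smooth space on which no countably generated subdifferential is compatible with both the derivative and the maximum rule. In this sense, the nets in Ioffe's definition cannot be avoided.

Three limitations should be noted. Theorem 3.5 concerns one specific space, and we do not characterize the Asplund spaces on which Gâteaux derivatives of Lipschitz functions are always limiting subgradients. Remark 3.7 obstructs the method of [21, Theorem 4.4], but does not refute its estimate in β-smooth spaces, since that estimate concerns the core and contains a weak\* closure. Finally, Theorem 5.1 does not classify the spaces with a rich family satisfying (13) when the dual ball is not weak\* convex block compact.
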